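# A Short Proof of Consistent Model Selection in Segmented Line Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kim (2016) proved that a Schwarz type criterion with penalty $dk(\log n)/n$, $d\ge4$, consistently selects the number of change-points in discontinuous segmented line regression with Gaussian errors. We give a short, self-contained proof based on one maximal inequality and the pigeonhole principle. It needs no convergence rate for the estimated change-points, no refinement of the fitted partition, and no law of the iterated logarithm. The same argument treats under-fitting and over-fitting, works for every $d>2$, and does not require the mean to jump. It therefore also covers the traditional BIC in the unconstrained model and the modified BIC in the model with the continuity constraint. Under the stated assumptions, the constant 2 cannot be lowered.

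**Keywords:** Bayes Information Criterion; Segmented line regression; Method of mixtures

## 1 Introduction

The number of change-points in a regression is often chosen by a criterion of the type introduced by Schwarz (1978),

$$BIC_d(k)=\log(RSS_k/n)+dk\frac{\log n}{n},\tag{1}$$

where $RSS_k$ is the least residual sum of squares attainable with $k$ change-points. To prove consistency for a given $d$, one has to bound the reduction in $RSS_k$ due to superfluous change-points by an explicit multiple of $\log n$.

Yao (1988) did this for changes in a normal mean. For segmented regression, Liu et al. (1997) obtained consistency with a penalty of order $(\log n)^{2+\delta_0}/n$. Penalties of order $(\log n)^\gamma/n$, $\gamma>1$, are used for piecewise linear signals by Baranowski et al. (2019), Fryzlewicz (2026) and Do et al. (2026). Such penalties make the multiple of $\log n$ irrelevant, and these results do not cover (1). Zheng et al. (2019) showed that a penalty of $(2+\delta)\log n$ per change-point suffices for continuous piecewise linear fits with equally spaced data and known variance. Their proof reduces the problem to local regions containing at most one change.

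Kim and Kim (2016) established the consistency of $BIC_d$, $d\ge4$, for discontinuous segmented lines. They took the under-fitting bound from two lemmas of Liu et al. (1997). For over-fitting, they located each change-point to within $(\log n)^2/n$, inserted three further cut points for each true change-point, and bounded the different kinds of resulting pieces separately. This takes five lemmas, one of which rests on the law of the iterated logarithm for double arrays of Lai and Wei (1982). They left open both the case $d<4$ and the constrained model.

Our proof leaves the fitted segments intact. Suppose that there are $\kappa_0$ true change-points. By the pigeonhole principle, in any competitive fit, $\kappa_0+1$ of the $k+1$ segments each contain a member of a fixed finite family of intervals. A maximal inequality shows that such a segment lowers the residual sum of squares by at most $O_p(1)$, wherever its endpoints lie and whether or not it crosses a true change-point. The same inequality gives the bound $(2+o_p(1))\sigma_0^2\log n$ for each of the other $k-\kappa_0$ segments, where $\sigma_0^2$ is the error variance.

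The tools are classical. The inequality is a version of the method of mixtures of Robbins and Siegmund (1970); see de la Peña et al. (2007) for its determinant form and Gassiat and Boucheron (2003) for mixtures in order estimation. We mix a fractional power of the likelihood, a device used, for example, by Walker and Hjort (2001). Approximating all intervals by a sparse family is standard for scan statistics (Arias-Castro et al., 2005). The piece-by-piece comparison of a fit with the true errors is also used by Kim and Kim (2016) and Zheng et al. (2019).

Section 2 and the Appendix contain the whole consistency proof. Sections 3 and 4 are supplements on the size of the penalty and on the constrained model, and Section 5 concludes.

## 2 Selection and Consistency: Unconstrained Model

Let $0<x_i<1$ and $\mathbf x_i=(1,x_i)'$ for $i=1,\dots,n$, and suppose that

$$y_i=\mu_i+\epsilon_i,\qquad \mu_i=\mathbf x_i'\boldsymbol\beta_r\quad\text{if }x_i\in(\tau^0_{r-1},\tau^0_r]\quad(r=1,\dots,\kappa_0+1).\tag{2}$$

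Here $0=\tau_0^0<\tau_1^0<\dots<\tau^0_{\kappa_0+1}=1$, $\boldsymbol\beta_r\ne\boldsymbol\beta_{r+1}$, and the $\epsilon_i$ are independent $N(0,\sigma_0^2)$. The parameters do not depend on $n$. We call the intervals in (2) *regimes*. At a change-point, the mean may either jump or only change slope.

Points $0=t_0<t_1<\dots<t_k<t_{k+1}=1$ divide the data into the *segments* $\{i:t_{j-1}<x_i\le t_j\}$, which may be empty. Put

$$S(I)=\min_{\mathbf b\in\mathbb R^2}\sum_{i\in I}(y_i-\mathbf x_i'\mathbf b)^2 .$$

Then $RSS_k$ is the minimum over $t_1,\dots,t_k$ of the sum of $S(I)$ over the $k+1$ segments. The estimator $\hat\kappa$ minimizes (1) over $0\le k\le K$, for a fixed $K\ge\kappa_0$.

**Assumption 1.** The $x_i$ are independent and identically distributed, are independent of the errors, and have a positive continuous density near each of $\tau_1^0,\dots,\tau^0_{\kappa_0}$.

**Assumption 1′.** The $x_i$ are nonrandom, and in some neighborhood of each of $\tau_1^0,\dots,\tau^0_{\kappa_0}$ the longest interval free of design points has length $O(1/n)$.

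Kim and Kim (2016) phrase Assumption 1′ as a lower bound on the amount of data in small intervals, and note that it requires this spacing. We keep only the spacing requirement. We impose no upper bound on the number of points in an interval and no condition away from the change-points.

Only the following consequence is used. For some $h>0$,

$$\liminf_{n\to\infty}\frac{\#\{i:x_i\in U\}}{n}>0\tag{3}$$

for every nonempty open interval $U\subset(\tau_r^0-h,\tau_r^0+h)$, $1\le r\le\kappa_0$. This is immediate under Assumption 1′. Under Assumption 1 it holds almost surely, by the strong law applied to intervals with rational endpoints.

By conditioning on the design and using dominated convergence, it suffices to prove the theorems for a nonrandom design satisfying (3). We label the data so that $x_1\le\dots\le x_n$. We also take $\sigma_0=1$, since rescaling the responses leaves differences of $BIC_d$ unchanged.

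Define $\Gamma_k=\boldsymbol\epsilon'\boldsymbol\epsilon-RSS_k$. The true mean is one of the fits with $\kappa_0$ change-points, so $RSS_{\kappa_0}\le\boldsymbol\epsilon'\boldsymbol\epsilon$. Hence

$$n\{BIC_d(k)-BIC_d(\kappa_0)\}\ \ge\ n\log\Big(1-\frac{\Gamma_k}{\boldsymbol\epsilon'\boldsymbol\epsilon}\Big)+d(k-\kappa_0)\log n.\tag{4}$$

Since $\boldsymbol\epsilon'\boldsymbol\epsilon/n\to1$ in probability, all we need is an upper bound for $\Gamma_k$. The following lemma is proved in the Appendix.

**Lemma 1.** *Assume (2) with $\sigma_0=1$ and a nonrandom design satisfying (3), and fix $k$.*

*(i) If $k<\kappa_0$, then $P(\Gamma_k\le-cn)\to1$ for some $c>0$.*

*(ii) If $k\ge\kappa_0$, then $\Gamma_k\le a(k-\kappa_0)\log n+O_p(1)$ for every $a>2$.*

**Theorem 1.** *In model (2), under Assumption 1 or 1′, for every $k<\kappa_0$ and $d>0$,*

$$P\big(BIC_d(k)>BIC_d(\kappa_0)\big)\to1\qquad(n\to\infty).$$

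**Proof.** By Lemma 1(i), with probability tending to 1 the right side of (4) is at least $n\log(1+c/2)-d\kappa_0\log n$. This is positive for large $n$. ∎

**Theorem 2.** *In model (2), under Assumption 1 or 1′, for every $k>\kappa_0$ and $d>2$,*

$$P\big(BIC_d(k)>BIC_d(\kappa_0)\big)\to1\qquad(n\to\infty).$$

**Proof.** Choose $a\in(2,d)$ and substitute the bound of Lemma 1(ii) into (4). Since $\log(1-u)=-u+O(u^2)$ as $u\to0$, the right side of (4) is at least $\{(d-a)(k-\kappa_0)+o_p(1)\}\log n$. ∎

**Remark.** As $K$ is fixed, the two theorems give $P(\hat\kappa=\kappa_0)\to1$ for every $d>2$. This contains the result of Kim and Kim (2016) for $d\ge4$. It also includes $BIC_3$, the traditional BIC for this model.

## 3 Size of the Penalty: Unconstrained Model

The constant 2 in Theorem 2 cannot be reduced without further assumptions on the design.

**Proposition 1.** *For any model (2), there is a design satisfying Assumption 1′ such that, for every $d<2$,*

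$$P\big(BIC_d(\kappa_0+1)<BIC_d(\kappa_0)\big)\to1.$$

**Proof.** Let $m=\lfloor n/2\rfloor$. Take $x_i=n^{i-m-2}$ for $i\le m$, and $x_{m+i}=i/(n-m+1)$ for $1\le i\le n-m$. For $j\le m$, let $\mathbf v_j$ be the unit vector in the direction of $(x_1,\dots,x_j,0,\dots,0)'$. Its distance from the $j$th coordinate vector is $O(1/n)$, uniformly in $j$. Thus $\max_{j\le m}|\mathbf v_j'\boldsymbol\epsilon-\epsilon_j|=o_p(1)$.

For large $n$, the linear model with change-points $x_j,\tau^0_1,\dots,\tau^0_{\kappa_0}$ contains both the true mean and $\mathbf v_j$. Therefore

$$\Gamma_{\kappa_0+1}\ge\max_{j\le m}(\mathbf v_j'\boldsymbol\epsilon)^2=(2+o_p(1))\log n.$$

Lemma 1(ii) gives $0\le\Gamma_{\kappa_0}=O_p(1)$. Using $\log(1-u)\le-u$, we obtain

$$n\{BIC_d(\kappa_0+1)-BIC_d(\kappa_0)\}\le-\frac{n(\Gamma_{\kappa_0+1}-\Gamma_{\kappa_0})}{RSS_{\kappa_0}}+d\log n\le(d-2+o_p(1))\log n.\qquad∎$$

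In this example, segments with one fixed endpoint lower the residual sum of squares by order $\log n$. An $O_p(\log\log n)$ bound for such segments, as in Lemma A.2 of Kim and Kim (2016), thus needs more regularity than a condition near the change-points provides. Our proof uses no such bound.

## 4 Selection and Consistency: Constrained Model

Let $RSS_k^c$ be the infimum of the residual sum of squares over continuous segmented lines with $k$ change-points. On the basis of simulations, Kim and Kim (2016) anticipated that $BIC_3$ is consistent in this setting. The closest earlier theorem is that of Zheng et al. (2019), for equally spaced data and known variance.

**Corollary 1.** *Suppose that the mean function in (2) is continuous and that Assumption 1 or 1′ holds. Then Theorems 1 and 2 remain true with $RSS^c_k$ in place of $RSS_k$ in (1). In particular, $BIC_3$ is consistent.*

**Proof.** We have $RSS_k^c\ge RSS_k$ and $RSS^c_{\kappa_0}\le\boldsymbol\epsilon'\boldsymbol\epsilon$. So (4) holds for the constrained criterion with the same right side. ∎

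## 5 Discussion

The simplification comes from Lemma A.1 below, which holds for an arbitrary mean vector. A fitted segment that crosses a true change-point need not be split there, so we never have to know how close the estimated change-points are to the true ones. The lack-of-fit term in the same inequality gives the under-fitting bound.

The argument provides no rate for the estimated locations, and it treats $K$ as fixed. We have not decided the boundary case $d=2$. Proposition 1 uses a very irregular design and does not exclude smaller values of $d$ for equally spaced data.

## Appendix: Proofs of Lemmas

Fix $a>2$ and put $\theta=2/a\in(0,1)$. A *block* is a set of consecutive indices, so every segment is a block. For a block $I$, define its *gain*, its lack of fit, and its design determinant by

$$G(I)=\sum_{i\in I}\epsilon_i^2-S(I),\qquad B(I)=\min_{\mathbf b}\sum_{i\in I}(\mu_i-\mathbf x_i'\mathbf b)^2,$$

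$$\Delta(I)=\det\sum_{i\in I}\mathbf x_i\mathbf x_i'=\sum_{i,j\in I,\ i<j}(x_i-x_j)^2\le n^2 .$$

Thus $\Gamma_k$ is the maximum over $t_1,\dots,t_k$ of the total gain of the $k+1$ segments.

If $Ee^{W_j/a}\le C$ for $j=1,\dots,N$, Markov's inequality gives $P(\max_jW_j>a\log N+u)\le Ce^{-u/a}$. When $C$ does not depend on $n$, it follows that

$$\max_{j\le N}W_j\le a\log N+O_p(1).\tag{5}$$

Since $a>2$, this applies in particular to chi-square variables with bounded degrees of freedom.

We also use the Ville–Doob inequality: the maximum $M$ of a nonnegative martingale starting at 1 satisfies $P(M\ge u)\le1/u$. It gives

$$EM^\theta\le1+\int_1^\infty v^{-1/\theta}\,dv=(1-\theta)^{-1}.\tag{6}$$

**Lemma A.1.** *For each block $J$ with $\Delta(J)>0$, there is a random variable $W_J$ with $Ee^{W_J/a}\le(1-\theta)^{-3}$ such that, for all blocks $I\supset J$,*

$$G(I)\le W_J+\frac a2\log\frac{\Delta(I)}{\Delta(J)}-(1-\theta)B(J).$$

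**Proof.** For $\mathbf b\in\mathbb R^2$, put $g_i=\mathbf x_i'\mathbf b-\mu_i$ and consider the likelihood ratio

$$L_I(\mathbf b)=\prod_{i\in I}e^{g_i\epsilon_i-g_i^2/2}=\exp\Big[\frac12\sum_{i\in I}\{\epsilon_i^2-(y_i-\mathbf x_i'\mathbf b)^2\}\Big].$$

Completing the square in $\mathbf b$ gives, for $I\supset J$,

$$\frac{e^{G(I)/a}}{\sqrt{\Delta(I)}}=\frac{\theta}{2\pi}\int L_I(\mathbf b)^\theta\,d\mathbf b.$$

For fixed $\mathbf b$, the factors of $L_I$ are independent with mean one. Hence $\max_{I\supset J}L_I=M_-L_JM_+$, where $M_-$ and $M_+$ are the maxima of the product martingales that start at 1 and run outward from the two ends of $J$. These three variables are independent, so (6) yields

$$E\max_{I\supset J}L_I^\theta\le\frac{EL_J^\theta}{(1-\theta)^2}=\frac1{(1-\theta)^2}\exp\Big\{-\frac{\theta(1-\theta)}2\sum_{i\in J}g_i^2\Big\}.$$

Integrating over $\mathbf b$, with Tonelli's theorem and a second completion of the square, we obtain

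$$E\max_{I\supset J}\frac{e^{G(I)/a}}{\sqrt{\Delta(I)}}\le\frac1{(1-\theta)^3}\,\frac{e^{-(1-\theta)B(J)/a}}{\sqrt{\Delta(J)}}.$$

This is the required moment bound for the smallest $W_J$ that satisfies the stated inequalities. ∎

**Lemma A.2.** *For any design, with probability tending to 1, $G(I)\le a\log n$ for all possible segments $I$ simultaneously.*

**Proof.** Let $\mathcal F$ consist of the blocks $J$ with $\Delta(J)>0$ whose size is $\lceil(3/2)^s\rceil$ for some integer $s\ge0$. It has $O(n\log n)$ members.

Given a segment $I$ with $\Delta(I)>0$, choose such a size $\ell$ with $2|I|/3\le\ell\le|I|$. Let $J_1$ and $J_2$ be the first and the last $\ell$ indices of $I$. Their overlap is nonempty and at least as large as each of $J_1\setminus J_2$ and $J_2\setminus J_1$. Average the inequality

$$(x_p-x_q)^2\le2(x_p-x_m)^2+2(x_m-x_q)^2$$

over $m\in J_1\cap J_2$, and sum over $p\in J_1\setminus J_2$ and $q\in J_2\setminus J_1$. This shows that these pairs contribute at most $2\Delta(J_1)+2\Delta(J_2)$ to $\Delta(I)$. Every other pair lies in $J_1$ or in $J_2$, so

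$$\Delta(I)\le3\Delta(J_1)+3\Delta(J_2).$$

Thus $I$ contains some $J\in\mathcal F$ with $\Delta(I)\le6\Delta(J)$. By Lemma A.1 and (5),

$$G(I)\le\max_{J\in\mathcal F}W_J+\frac a2\log6\le a\log n+O_p(\log\log n).$$

A nonempty segment with $\Delta(I)=0$ consists of all observations at one design value. There are at most $n$ such segments, each with a $\chi^2_1$ gain, so (5) gives the same bound. Empty segments have gain zero. The bound holds for every $a>2$, and applying it with a slightly smaller $a$ absorbs the remainder. ∎

**Proof of Lemma 1.** If $\kappa_0=0$, the total gain of a fixed partition is chi-square with at most $2k+2$ degrees of freedom. There are at most $(n+1)^k$ partitions, so (5) proves the lemma.

Let $\kappa_0\ge1$. In each regime, fix $k+1$ disjoint open intervals within distance $h$ of a true change-point. Call them *cells*, and identify each with its block of indices. Applying (3) to the first and last thirds of a cell $U$ gives $\Delta(U)\ge c_1n^2$ for large $n$, with one constant $c_1>0$ for all cells. The matrix $\sum_{i\in U}\mathbf x_i\mathbf x_i'$ has trace at most $2n$, so its smallest eigenvalue is at least $c_1n/2$.

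Let $\mathcal J$ consist of the cells and, for each pair of cells, the smallest block containing both. The size of $\mathcal J$ is bounded, and $\Delta(I)/\Delta(J)\le1/c_1$ whenever $I\supset J\in\mathcal J$. Lemma A.1 and (5) therefore provide a single variable $W\ge0$, with $W=O_p(1)$, such that

$$G(I)\le W-(1-\theta)B(J)\qquad\text{for all blocks }I\supset J\in\mathcal J.\tag{7}$$

If $J$ contains cells from regimes $r$ and $r+1$, then for a constant $c_2>0$,

$$B(J)\ge\frac{c_1n}2\min_{\mathbf b}\big(\|\mathbf b-\boldsymbol\beta_r\|^2+\|\mathbf b-\boldsymbol\beta_{r+1}\|^2\big)\ge c_2n.\tag{8}$$

Work on the event of Lemma A.2, and take any $t_1,\dots,t_k$. By the pigeonhole principle, each regime has a cell that contains no $t_j$, and hence lies in a single segment. Choose one such cell per regime. There are two cases.

(a) *Two chosen cells lie in the same segment.* This segment then contains the chosen cells of two adjacent regimes. By (7) and (8) for this segment, and Lemma A.2 for the others, the total gain is at most

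$$W-(1-\theta)c_2n+ka\log n.$$

(b) *The chosen cells lie in $\kappa_0+1$ different segments.* Then $k\ge\kappa_0$. By (7) for these segments, and Lemma A.2 for the others, the total gain is at most

$$(\kappa_0+1)W+(k-\kappa_0)a\log n.$$

Neither bound depends on $t_1,\dots,t_k$. With probability tending to 1, the first is below $-cn$, where $c=(1-\theta)c_2/2$. If $k<\kappa_0$, only case (a) can occur, which proves (i). If $k\ge\kappa_0$, the two bounds together prove (ii). ∎
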